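# Compressive Sensing of Overlapping Pulse Streams: Polynomial-Time Recovery to Fixed Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**—A pulse stream is an $S$-sparse spike train convolved with an unknown pulse of $F$ consecutive samples. It has about $S+F$ degrees of freedom but up to $K=SF$ nonzeros. We show that such a signal can be recovered in polynomial time from far fewer than $K$ nonadaptive linear measurements (up to logarithmic factors), however the pulses overlap. Recovery is to fixed accuracy. For each signal, the expected squared error is at most the model mismatch plus an $\varepsilon$ fraction of the energy of the signal, the spikes and the noise. For constant $\varepsilon$ and signal length $N$, our results are as follows. (i) For unit-norm pulses of bounded peak spectral gain, $O(S\log N+F\sqrt S\log^4N)$ measurements suffice. When $F^2\log^3N\le S\le N^{0.99}$, this is within a constant factor of what is necessary with a known pulse. (ii) For every pulse, with no spectral condition, $O(K\log^4N/\min\{S^{1/3},F^{1/2}\})$ measurements suffice. The spike locations and amplitudes are arbitrary. The decoder does not estimate the pulse; it learns a convex regularizer from the measurements themselves.

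## I. Introduction

Many sensors record the same waveform again and again. Examples are an electrode beside a neuron, an ultrasound probe and an ultra-wideband receiver. The waveform is rarely known in advance, and its copies often collide.

Compressive Sensing (CS) recovers a $K$-sparse signal of length $N$ from $O(K\log N)$ linear measurements in polynomial time [3], [4]. Structured sparsity can remove the logarithm [5], but it still pays for every nonzero. Hegde and Baraniuk [1], [2] observed that this is wasteful for a *pulse stream* $z=x*h$, whose $K=SF$ nonzeros are determined by about $S+F$ numbers. They proposed an embedding bound proportional to $S+F$, and an alternating minimization algorithm.

Their algorithm requires disjoint pulses, and its efficient version has no proof of convergence to the signal. Overlaps make the problem much harder. No pulse need ever appear alone, the factorization $z=x*h$ need not be unique, and finding one is a worst-case blind deconvolution problem. This leaves open a basic question: can an efficient decoder operate below the sparsity level when the pulses overlap arbitrarily?

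We answer it affirmatively, for recovery to any fixed accuracy. First, for pulses of bounded peak gain, about $S+F\sqrt S$ measurements suffice (Theorem 1). This matches the number of degrees of freedom, up to logarithms, whenever $S\ge F^2$. Second, for every pulse, the number of measurements can be reduced below $K$ by the factor $\min\{S^{1/3},F^{1/2}\}$, again up to logarithms (Theorem 2). Third, both results hold under noise and arbitrary model mismatch, and the mismatch enters with constant one.

The method replaces the set of pulses by a convex set of matrices. Every matrix in this set defines a seminorm in which Gaussian noise is only logarithmically large. The true pulse corresponds to a member that explains the signal. Any member that explains it about as well is therefore good enough for decoding, and finding such members is a convex problem. Shift symmetry reduces the data needed to about $\sqrt S$ blocks of $F$ samples.

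Several lines of work are related. Sampling at the rate of innovation [6] assumes a known pulse. Provable blind deconvolution methods use random subspaces [7], or random spikes with an incoherent pulse and a fully observed signal [8]. Blind CS [9] studies uniqueness when the sparsity basis is unknown.

The closest worst-case results concern dictionary learning from fully observed examples. Hazan and Ma [10] introduced improper learning of dictionaries by convex relaxation, and we adopt their viewpoint. For $r$ atoms in dimension $d$, their code length carries an extra factor $r^{1/p}$ after $d^{O(p)}$ examples, and their encoder is nonlinear. Bhaskara and Tai [11] obtain additive error guarantees like ours, at the price of squaring the sparsity. Learned semidefinite regularizers appear in [12], and moment tensors are used for dictionary learning in [13]. We also use matrix exponentiated gradient updates [14], online boosting [15], sampling from linear sketches [16], [17], and estimation by back-projection and denoising [18], [19].

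Section II collects notation and tools. Section III defines the signal model. Section IV states the sampling theorems and constructs the matrix. Section V develops the recovery algorithm, and Section VI concludes. The proofs are in the appendices.

## II. Background

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The unitary DFT of $e\in\mathbb R^d$ is $\hat e$, and $U$ is the cyclic shift on $\mathbb R^d$. Let $\delta_l$ denote the coordinate vectors. For a matrix $C$ acting on $\mathbb R^d\otimes\mathbb R^d$, the partial trace is
$$\operatorname{tr}_2C=\sum_l(I\otimes\delta_l)^TC(I\otimes\delta_l).$$
We call $C$ *shift invariant* if it commutes with $U\otimes U$.

### B. Three standard inequalities

For fixed $d_1\times d_2$ matrices $X_l$ and independent standard Gaussians $g_l$, suppose that $\sum X_lX_l^T\preceq I$ and $\sum X_l^TX_l\preceq I$. Then [20]
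$$\Pr\Big(\Big\|\sum g_lX_l\Big\|>\kappa\Big)\le(d_1+d_2)\exp(-\kappa^2/2).\tag{1}$$
For fixed vectors $v_l$ and independent uniform signs $s_l$ [21],
$$\Pr\Big(\Big\|\sum s_lv_l\Big\|>a\Big)\le2\exp\Big(-\frac{a^2}{2\sum\|v_l\|^2}\Big).\tag{2}$$
The Golden–Thompson inequality states that $\operatorname{tr}\exp(X+Y)\le\operatorname{tr}(\exp X\exp Y)$ for symmetric $X,Y$.

## III. Overlapping Pulse Streams

We allow several pulse shapes, as in a recording of several neurons. Throughout, $1\le S,F\le N$, $0<\varepsilon\le1/2$, $d=2F$ and $L=\ln(2N/\varepsilon)$.

**Definition 1.** A *pulse* is a unit vector in $\mathbb R^N$ supported on $\{0,\dots,F-1\}$. Given pulses $h=(h_1,\dots,h_Q)$ and spike trains $x=(x_1,\dots,x_Q)$, write $x*h=\sum_lx_l*h_l$, where convolution is circular. The *peak gain* of $h$ is
$$R(h)=\max_{\omega\in\mathbb Z_d}\sum_{l=1}^Q\Big|\sum_{t=0}^{F-1}h_l(t)\exp(-2\pi\mathrm i\,\omega t/d)\Big|^2 .$$

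Norms of $x$ refer to the concatenation of the $x_l$. A single pulse has $1\le R(h)\le F$. A random binary spreading code has $R(h)=O(\log F)$ with high probability. Bounded peak gain does not require the pulse to be invertible.

**Definition 2.** A *scheme* consists of a random $M\times N$ matrix $\Phi$, normalized so that $\mathbb E\|\Phi v\|^2\le2\|v\|^2$ for all $v$, and a decoder. The decoder knows the random choices defining $\Phi$ and maps $y=\Phi z+n$ to an estimate $z^\sharp$. The scheme is *$(S,\varepsilon)$-accurate* for a class of pulses if, for all fixed $z\in\mathbb R^N$ and $n\in\mathbb R^M$, all $h$ in the class, and all $x$,
$$\mathbb E\|z^\sharp-z\|^2\le\|z-x*h\|^2+\varepsilon\Big(\|z\|^2+\|n\|^2+\|x\|^2+\frac{\|x\|_1^2}S\Big).\tag{3}$$

If $x$ is $S$-sparse, then $\|x\|_1^2/S\le\|x\|^2$.

It is useful to view the model block by block. Cut $z$ into $J=\lfloor N/F\rfloor$ blocks $w_1,\dots,w_J$ of length $F$, leaving a remainder of fewer than $F$ samples. Pad each block with $F$ zeros, so that it lies in $V=\mathbb R^F\times\{0\}^F\subset\mathbb R^d$. Let $P$ be the orthogonal projection onto $V$.

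Only spikes at offsets $i\in\{-F+1,\dots,F-1\}$ from the start of block $j$ can affect that block. Store them at positions $i\bmod d$ of a vector $x^{(j)}$, with one length-$d$ segment per pulse shape. Let the columns of $A$ be all cyclic shifts of the pulses in $\mathbb R^d$. Then block $j$ of $x*h$ equals $PAx^{(j)}$. Each spike is stored at most twice, so
$$\sum_j\|x^{(j)}\|_1\le2\|x\|_1,\qquad\sum_j\|x^{(j)}\|^2\le2\|x\|^2.\tag{4}$$

Call a matrix $A$ *$R$-admissible* if its columns are the $d$ cyclic shifts of each of several vectors of norm at most one, and $AA^T\preceq RI$. The matrix above is $R(h)$-admissible, because $AA^T$ is circulant with largest eigenvalue $R(h)$.

## IV. Sampling of Overlapping Pulse Streams

### A. Sampling theorems

Below, *efficient* means that the decoder performs $\operatorname{poly}(N/\varepsilon)$ real arithmetic operations and solves that many explicit convex programs of polynomial size. As is customary for $\ell_1$ minimization, we treat these programs as solved exactly.

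**Theorem 1.** For $1\le R\le N$, there is an efficient scheme that is $(S,\varepsilon)$-accurate for all pulse families with $R(h)\le R$ and uses
$$M=O\Big(\varepsilon^{-4}\big(RS+F\sqrt{RS}\big)L+\varepsilon^{-3}F\min\{F,\sqrt{RS}\}\,L^4\Big)$$
measurements.

**Theorem 2.** There is an efficient scheme that is $(S,\varepsilon)$-accurate for every single pulse ($Q=1$) and uses
$$M=O\Big(\varepsilon^{-4}L^4\,\frac{SF}{\min\{S^{1/3},F^{1/2}\}}\Big)$$
measurements.

If $x$ and $h$ are nonnegative, then $\|x\|\le\|x*h\|$. This gives a purely relative error bound.

**Corollary 1.** Let $z=x*h$, where $h$ is any nonnegative pulse and $x$ is any nonnegative $S$-sparse vector. From noiseless measurements, the scheme of Theorem 2 achieves $\mathbb E\|z^\sharp-z\|^2\le3\varepsilon\|z\|^2$.

For constant $R$ and $\varepsilon$, and $S\ge F^2L^3$, Theorem 1 gives $M=O(S\log N)$. This is optimal for small constant $\varepsilon$ and $S\le N^{0.99}$, even if the pulse is known to be a unit impulse. Indeed, draw $z$ uniformly from a standard packing of $\exp(\Omega(S\log(N/S)))$ unit $S$-sparse vectors at mutual distance at least $1/2$, and draw $n\sim\mathcal N(0,I/M)$. By (3), the decoder identifies $z$ with probability at least $1-64\varepsilon$. The measurements carry at most $(M/2)\ln3$ nats, so Fano's inequality gives $M=\Omega(S\log(N/S))$.

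### B. The sampling matrix

Both theorems use one construction with two design parameters:

- For Theorem 1, $R$ is given and $\beta=\min\{1,\sqrt{RS}/F\}$.
- For Theorem 2, $R=\min\{S^{1/3},F^{1/2}\}$ and $\beta=R^2/F$.

In both cases $0<\beta\le1$. Set
$$\eta=\varepsilon/R,\qquad\rho=\beta\varepsilon\eta,\qquad T=\lceil\eta^{-1}\ln(1/\varepsilon)\rceil,\qquad m=\lceil\beta d(1+\ln d)\rceil,$$
$$\kappa^2=2\ln\frac{3mTd^2N^3}{\varepsilon^2},\qquad M_0=\Big\lceil\frac{4\kappa^2S}{\varepsilon^2\rho}\Big\rceil,\qquad\Lambda=2+\ln\frac J\varepsilon,\qquad B=\Big\lceil\frac{128\Lambda^3}{\varepsilon^3}\Big\rceil.$$

The first part of $\Phi$ is an $M_0\times N$ matrix $\Phi_0$ with i.i.d. $\mathcal N(0,1/M_0)$ entries. Its output is $y_0=\Phi_0z+n_0$.

The second part consists of $m$ independent *block samplers*. Let $W$ be the $J\times F$ matrix whose rows are the blocks of $z$. Sampler $t$ draws independent unit exponentials $\xi_1,\dots,\xi_J$ and sets $\tau_j=\max\{\xi_j,\varepsilon/J\}^{-1/2}$. It also draws a $B\times J$ matrix $\Gamma$ with independent uniform entries $\pm B^{-1/2}$. Its $BF$ measurements are
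$$y_t=(m\Lambda)^{-1/2}\,\Gamma\operatorname{diag}(\tau)W+n_t.$$

Since $\mathbb E\tau_j^2\le\Lambda$, we have $\mathbb E\|\Phi v\|^2\le2\|v\|^2$. The total $M=M_0+mBF$ obeys the bounds in Theorems 1 and 2. In both cases $M_0\ge F/\varepsilon^2$.

From sampler $t$, the decoder computes the rows $\tilde w_j$ of $(m\Lambda)^{1/2}\Gamma^Ty_t$. It selects the longest row and sets $v_t=\tilde w_j/\tau_j\in V$ for that index $j$. The vector $v_t$ approximates a block drawn with probability proportional to its energy.

Call $\psi:V\to\mathbb R$ a *loss* if $\psi(w)=\inf_p\{\|w-p\|^2+c(p)\}$ for some $c\ge0$ with $c(0)=0$. Write $\bar\psi(w)=\psi(w)/\|w\|^2\in[0,1]$, with $\bar\psi(0)=0$, and put $Z^2=\sum_j\|w_j\|^2$.

**Lemma 1.** For every fixed loss $\psi$,
$$\Big|Z^2\,\mathbb E\bar\psi(v_t)-\sum_j\psi(w_j)\Big|\le6\varepsilon\big(Z^2+m\|n_t\|_F^2\big).$$

## V. Stable Recovery of Overlapping Pulse Streams

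### A. A convex substitute for the set of pulses

Consider the convex set of symmetric $d^2\times d^2$ matrices
$$\mathcal C=\{C:\ 0\preceq C\preceq I,\ \operatorname{tr}_2C\preceq I\}.$$
Each $C\in\mathcal C$ defines a seminorm $N_C(g)=\|C^{1/2}(I\otimes g)\|$. A nonempty finite list $\mathcal L$ of members of $\mathcal C$ defines a norm on $V$ and its dual:
$$\|g\|_{\mathcal L}=\max\Big\{\|\hat g\|_\infty,\ \max_{C\in\mathcal L}N_C(g)\Big\},\qquad\|p\|_{\mathcal L}^*=\max_{g\in V,\ \|g\|_{\mathcal L}\le1}\langle p,g\rangle.$$
The dual norm will be our regularizer. The two upper constraints in $\mathcal C$ make noise small for every list.

**Lemma 2.** If $g$ is standard Gaussian on $V$, then
$$\Pr(\|g\|_{\mathcal L}>\kappa)\le3|\mathcal L|d^2\exp(-\kappa^2/2).$$

Next we measure how much of a vector $e\in\mathbb R^d$ is explained by $C$. For a threshold $\mu>0$, define
$$\Sigma_C(e)=(e\otimes I)^TC(e\otimes I),\qquad G_C(e)=\min_{r\in\mathbb R^d}\Big\{\|e-r\|^2+\frac{r^T\Sigma_C(e)r}\mu\Big\}.\tag{5}$$
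This describes a Wiener filter whose signal covariance $\Sigma_C(e)$ is computed from the vector being filtered. The *gain* $G_C(e)$ is concave in $C$.

**Lemma 3.** Let $C\in\mathcal C$ and $e\in\mathbb R^d$.

(a) The minimizer in (5) is $r=\mu(\Sigma_C(e)+\mu I)^{-1}e$, and $\|r\|^2\le\|e\|^2-G_C(e)$.

(b) For all $g$, we have $|\langle e-r,g\rangle|\le\|e\|\sqrt{G_C(e)/\mu}\;N_C(g)$.

(c) Let $A$ be $R$-admissible with columns $a_i$. Then $C_A=R^{-1}\sum_ia_ia_i^T\otimes a_ia_i^T$ is a shift-invariant member of $\mathcal C$, and for all $x$,
$$\langle e,Ax\rangle\le\sqrt\mu\,\|x\|_1+\sqrt{2R\,G_{C_A}(e)}\,\|x\|.$$

By (c), a residual that correlates with a sparse pulse stream offers gain to some member of $\mathcal C$. By (a) and (b), any member with gain reduces that residual at a small cost in the regularizer.

### B. Learning the regularizer

Let $D(C\|C')=\operatorname{tr}(C\ln C-C\ln C'-C+C')$. For symmetric $Y$, define
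$$C(Y)=\arg\max_{C\in\mathcal C}\ \{\langle C,Y\rangle-D(C\,\|\,I/d)\}.\tag{6}$$
The objective is strictly concave, and $\mathcal C$ is preserved under conjugation by $U\otimes U$. Hence $C(Y)$ is shift invariant whenever $Y$ is. The following is a standard regret bound in the style of [14].

**Lemma 4.** Let $0\preceq H_t\preceq I$ and $C_t=C(H_1+\dots+H_{t-1})$. For every $C\in\mathcal C$,
$$\sum_t\langle C,H_t\rangle\le2\sum_t\langle C_t,H_t\rangle+d(1+\ln d).$$

Algorithm 1 runs $T$ such learners in series, each acting on the residual of the previous one. Before filtering, it removes spectral peaks by projecting onto
$$\mathcal B=\{e\in V:\|\hat e\|_\infty\le\sqrt\nu\}.$$
Once the peaks are gone, averaging an update over shifts makes its spectral norm small. This permits a large learning rate, and is the reason that so few training blocks suffice.

**Algorithm 1**

Inputs: $\Phi$, $y$, and the parameters of Section IV-B. Output: estimate $z^\sharp$.

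If $y_0=0$, return $0$. Otherwise set $\sigma=\|y_0\|/\sqrt{M_0}$, $\nu=4\kappa^2\sigma^2$, $\mu=\nu/\rho$, $Y_1=\dots=Y_T=0$ and $\mathcal L=\emptyset$.

For $t=1,\dots,m$, set $e\leftarrow v_t$ and perform Steps 1–5 for $k=1,\dots,T$:

1. $C\leftarrow C(Y_k)$; append $C$ to $\mathcal L$. {current hypothesis}
2. $\bar e\leftarrow(1-\eta)e+\eta v_t$. {shrink the current fit}
3. $e'\leftarrow$ Euclidean projection of $\bar e$ onto $\mathcal B$. {remove spectral peaks}
4. $r\leftarrow\mu(\Sigma_C(e')+\mu I)^{-1}e'$; $e\leftarrow Pr$. {filter}
5. $Y_k\leftarrow Y_k+H$, where $H=0$ if $v_t=0$, and otherwise
$$H=\frac1{d\nu\|v_t\|^2}\sum_{i=0}^{d-1}(U^ie'\otimes U^ir)(U^ie'\otimes U^ir)^T.$$

After all $m$ passes:

6. $q\leftarrow\Phi_0^Ty_0$, with blocks $q_1,\dots,q_J$. {back-project}
7. $z_j^\sharp\leftarrow\arg\min_{p\in V}\{\|q_j-p\|^2+\sqrt\nu\|p\|_{\mathcal L}^*\}$ for each $j$. {denoise}

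Return these blocks, followed by the remainder samples of $q$.

Step 1 maximizes an entropy under semidefinite constraints. Steps 3 and 7 are semidefinite programs. All have size polynomial in $N/\varepsilon$, so the algorithm is efficient.

### C. The learned regularizer competes with every pulse

For a list $\mathcal L$ and an $R$-admissible $A$, define two losses:
$$\ell_{\mathcal L}(w)=\min_{p\in V}\big\{\|w-p\|^2+2\sqrt\nu\|p\|_{\mathcal L}^*\big\},$$
$$\phi_A(w)=\min_{x,u}\big\{\|w-P(Ax+u)\|^2+2\sqrt\mu\|x\|_1+2\sqrt\nu\|\hat u\|_1+8\eta R\|x\|^2\big\},$$
where $u$ ranges over $\mathbb R^d$. The first controls the error of Step 7. The second is the loss of an oracle that knows the pulses.

Let $\mathcal L_t$ be the list of matrices appended during pass $t$. Each $Y_k$ is read before it is updated, so $\mathcal L_t$ depends only on $y_0,v_1,\dots,v_{t-1}$.

**Proposition 1.** For every sequence $v_1,\dots,v_m\in V$ and every $R$-admissible $A$,
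$$\frac1m\sum_t\bar\ell_{\mathcal L_t}(v_t)\le\frac1m\sum_t\bar\phi_A(v_t)+8\varepsilon.$$

This inequality is deterministic. Lemma 1 transfers it from the sampled blocks to the whole signal, and Lemma 2 turns it into a bound on the recovery error.

## VI. Conclusions

We have shown that arbitrary overlaps do not prevent efficient compressive sensing of pulse streams below their sparsity level. For long recordings with pulses of bounded peak gain, and at fixed accuracy, ignorance of the pulse costs only a constant factor in the number of measurements.

The results have several limits. The measurement count is polynomial in $1/\varepsilon$, so they do not give exact recovery. The guarantee holds for each fixed signal and noise vector, rather than simultaneously for all of them. It is a relative error bound only when the spike energy is at most comparable to the signal energy. Pulses must have contiguous support, and the decoder returns the signal without factoring it. The semidefinite programs are large, and we have not tested them numerically. Exact recovery, and the best overhead achievable in polynomial time when $S<F^2$, are not settled here.

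## Appendix A: Proof of Lemma 1

The case $Z=0$ is trivial. Otherwise put $\theta=1+m\|n_t\|_F^2/Z^2$ and $\pi_j=\|w_j\|^2/Z^2$.

Let $j^*$ maximize $\|w_j\|^2/\xi_j$, and call the maximum $a^2$. By the standard properties of exponentials, $\Pr(j^*=j)=\pi_j$, and $Z^2/a^2$ is a unit exponential. Define
$$X=\sum_j\tau_j^2\|w_j\|^2+m\Lambda\|n_t\|_F^2,$$
so that $\mathbb EX\le\Lambda Z^2\theta$. Consider four events.

1. All $\xi_j\ge\varepsilon/J$. This fails with probability at most $\varepsilon$.
2. $X\le\Lambda Z^2/\varepsilon$. This fails with probability at most $\varepsilon\theta$.
3. $a^2\ge Z^2/\Lambda$. This fails with probability $\exp(-\Lambda)\le\varepsilon$.
4. $\|w_j\|^2/\xi_j\le a^2/(1+\varepsilon)$ for all $j\ne j^*$. Index $j$ wins by this margin with probability $\pi_j/(\pi_j+(1+\varepsilon)(1-\pi_j))\ge\pi_j/(1+\varepsilon)$. So this event fails with probability at most $\varepsilon$.

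Condition on values of $\xi$ satisfying all four. With $n_{t,l}$ denoting row $l$ of $n_t$,
$$\tilde w_j-\tau_jw_j=\sum_l\sum_{i\ne j}\Gamma_{lj}\Gamma_{li}\tau_iw_i+\sqrt{m\Lambda}\sum_l\Gamma_{lj}n_{t,l}.$$
For fixed $j$, the signs in this sum are independent, and the squared norms of the terms add to at most $X/B$. By (2), all $J$ errors are at most $\varepsilon a/8$, except with probability
$$2J\exp\big(-B\varepsilon^3/(128\Lambda^2)\big)\le\varepsilon.$$

Since $(1+\varepsilon)^{-1/2}\le1-\varepsilon/3$, the longest row then has index $j^*$. Thus $\|v_t-w_{j^*}\|\le\varepsilon\|w_{j^*}\|/8$ with probability at least $1-5\varepsilon\theta$.

The function $\sqrt\psi$ is an infimum of 1-Lipschitz functions, and $\sqrt{\psi(w)}\le\|w\|$. On the last event, $\sqrt{\bar\psi(v_t)}$ and $\sqrt{\bar\psi(w_{j^*})}$ therefore differ by at most $\varepsilon/4$, and their squares by at most $\varepsilon/2$. Off that event the squares differ by at most one. The lemma follows from $Z^2\,\mathbb E\bar\psi(w_{j^*})=\sum_j\psi(w_j)$. ∎

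## Appendix B: Proofs of Lemmas 2–4

*Proof of Lemma 2.* Put $X_l=C^{1/2}(I\otimes\delta_l)$ for $0\le l<F$. Then $N_C(g)=\|\sum g_lX_l\|$, and
$$\sum X_l^TX_l\preceq\operatorname{tr}_2C\preceq I,\qquad\sum X_lX_l^T=C^{1/2}(I\otimes P)C^{1/2}\preceq I.$$
By (1), $\Pr(N_C(g)>\kappa)\le(d^2+d)\exp(-\kappa^2/2)$.

Viewing each DFT coefficient as a real $2\times1$ Gaussian series gives $\Pr(\|\hat g\|_\infty>\kappa)\le3d\exp(-\kappa^2/2)$. A union bound and $d\ge2$ finish the proof. ∎

*Proof of Lemma 3.* Write $\Sigma=\Sigma_C(e)$, $G=G_C(e)$ and $p=e-r$.

(a) The optimality condition in (5) is $p=\Sigma r/\mu$, which gives the formula for $r$. Also $\langle r,p\rangle=r^T\Sigma r/\mu\ge0$ and $G=\|p\|^2+\langle r,p\rangle$. Hence $\|e\|^2=\|r+p\|^2\ge\|r\|^2+G$.

(b) By Cauchy–Schwarz, $|\langle p,g\rangle|\le\mu^{-1}\sqrt{r^T\Sigma r}\sqrt{g^T\Sigma g}$. Now use $r^T\Sigma r\le\mu G$ and
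$$g^T\Sigma g=\|C^{1/2}(e\otimes g)\|^2\le\|e\|^2N_C(g)^2.$$

(c) We have $0\preceq C_A\preceq R^{-1}AA^T\otimes I\preceq I$ and $\operatorname{tr}_2C_A\preceq R^{-1}AA^T\preceq I$. Shifting permutes the columns of $A$, so $C_A$ is shift invariant.

Put $c_i=\langle a_i,e\rangle$. For any $r$, put $s_i=\langle a_i,r\rangle$. Since $AA^T\preceq RI$, the objective in (5) for $C_A$ is at least
$$\frac1R\sum_i\Big[(c_i-s_i)^2+\frac{c_i^2s_i^2}\mu\Big]\ge\frac1R\sum_i\frac{c_i^4}{c_i^2+\mu}\ge\frac1{2R}\sum_{c_i^2\ge\mu}c_i^2.$$
In $\langle e,Ax\rangle=\sum c_ix_i$, the terms with $c_i^2<\mu$ contribute at most $\sqrt\mu\|x\|_1$. Cauchy–Schwarz bounds the rest by $\sqrt{2RG_{C_A}(e)}\|x\|$. ∎

*Proof of Lemma 4.* Let $\Psi(Y)$ be the maximum value in (6). Since $I/d\in\mathcal C$, we have $\Psi(0)=0$. The maximizer $C(Y)$ is positive definite, because at a singular matrix the objective has infinite slope toward $I/d$. First-order optimality then gives, for all $C\in\mathcal C$,
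$$\langle C,Y\rangle-D(C\|I/d)\le\Psi(Y)-D(C\|C(Y)).$$
Consequently, for $0\preceq H\preceq I$,
$$\begin{aligned}\Psi(Y+H)-\Psi(Y)&\le\sup_{C\succeq0}\{\langle C,H\rangle-D(C\|C(Y))\}\\&=\operatorname{tr}\exp(\ln C(Y)+H)-\operatorname{tr}C(Y)\\&\le2\langle C(Y),H\rangle.\end{aligned}$$
The last step uses Golden–Thompson and $\exp H\preceq I+2H$. Summing over $t$ gives
$$\sum_t\langle C,H_t\rangle-D(C\|I/d)\le\Psi\Big(\sum_tH_t\Big)\le2\sum_t\langle C_t,H_t\rangle.$$
Finally, $C\preceq I$ and $\operatorname{tr}C\le d$ imply $D(C\|I/d)\le d\ln d+d$. ∎

## Appendix C: Proof of Proposition 1

A pass with $v_t=0$ contributes zero to both sides and changes no $Y_k$. We omit such passes from the sums.

*One stage.* Fix a pass $t$, and write $v=v_t$ and $\|\cdot\|^*=\|\cdot\|_{\mathcal L_t}^*$. Let $e_k$ be the value of $e$ after stage $k$, with $e_0=v$. Define
$$E_{t,k}=\|e_k\|^2+2\sqrt\nu\|v-e_k\|^*.$$
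Then $E_{t,0}=\|v\|^2$ and $E_{t,T}\ge\ell_{\mathcal L_t}(v)$.

Consider stage $k$, with its variables $C,\bar e,e',r,H$. Put
$$f=\bar e-e',\qquad p=e'-r,\qquad G=G_C(e'),\qquad G^A=G_{C_A}(e').$$
Since $0\in\mathcal B$, Lemma 3(a) and induction give $\|e_k\|\le\|r\|\le\|e'\|\le\|\bar e\|\le\|v\|$. Lemma 3(a) also gives
$$\|e_k\|^2\le\|\bar e\|^2-\|f\|^2-2\langle f,e'\rangle-G.\tag{7}$$

Next, $v-e_k=(1-\eta)(v-e_{k-1})+f+Pp$. The projection in Step 3 satisfies $\langle f,g\rangle\le\langle f,e'\rangle$ for all $g\in\mathcal B$, so $\sqrt\nu\|f\|^*\le\langle f,e'\rangle$. By Lemma 3(b),
$$2\sqrt\nu\|Pp\|^*\le2\|v\|\sqrt{\rho G}\le G/2+2\rho\|v\|^2.$$
Combining these bounds with (7) yields
$$E_{t,k}\le\|\bar e\|^2+2(1-\eta)\sqrt\nu\|v-e_{k-1}\|^*-\|f\|^2-G/2+2\rho\|v\|^2.\tag{8}$$

Let $(x,u)$ attain $\phi_A(v)$, and put $v^\circ=P(Ax+u)$. Since $\phi_A(v)\le\|v\|^2$, we have $\|v^\circ\|\le2\|v\|$. Expand
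$$\|\bar e\|^2=(1-\eta)\langle\bar e,e_{k-1}\rangle+\eta\langle\bar e,v-v^\circ\rangle+\eta\langle\bar e,v^\circ\rangle.$$
Applying $2\langle a,b\rangle\le\|a\|^2+\|b\|^2$ to the first two terms gives
$$\|\bar e\|^2\le(1-\eta)\|e_{k-1}\|^2+\eta\|v-v^\circ\|^2+2\eta\langle\bar e,v^\circ\rangle.\tag{9}$$

Because $e'\in V$, we have $\langle\bar e,v^\circ\rangle=\langle f,v^\circ\rangle+\langle e',u\rangle+\langle e',Ax\rangle$. These three terms satisfy
$$\begin{aligned}2\eta\langle f,v^\circ\rangle&\le\|f\|^2+4\eta^2\|v\|^2,\\2\eta\langle e',u\rangle&\le2\eta\sqrt\nu\|\hat u\|_1,\\2\eta\langle e',Ax\rangle&\le2\eta\sqrt\mu\|x\|_1+G^A/4+8\eta^2R\|x\|^2.\end{aligned}$$
The second uses $e'\in\mathcal B$, and the third uses Lemma 3(c). Substituting into (9) and then (8), we obtain
$$E_{t,k}\le(1-\eta)E_{t,k-1}+\eta\phi_A(v)+(4\eta^2+2\rho)\|v\|^2+\tfrac14(G^A-2G).\tag{10}$$

*Summing over passes.* The circulant matrix $d^{-1}\sum_iU^ie'(U^ie')^T$ has as eigenvalues the squared moduli of the DFT coefficients of $e'$. These are at most $\nu$. Also $U^ir(U^ir)^T\preceq\|v\|^2I$. Hence $0\preceq H\preceq I$.

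Every $H$ is shift invariant, and therefore so is $C$. For any shift-invariant $C'$,
$$r^T\Sigma_{C'}(e')r/\mu=\rho\|v\|^2\langle C',H\rangle.$$
The vector $r$ is optimal in (5) for $C$ and feasible for $C_A$. Thus
$$G=\|p\|^2+\rho\|v\|^2\langle C,H\rangle,\qquad G^A\le\|p\|^2+\rho\|v\|^2\langle C_A,H\rangle.$$
For each fixed $k$, Lemma 4 now shows that the sum of $(G^A-2G)/\|v\|^2$ over all passes is at most $\rho d(1+\ln d)\le\rho m/\beta=\varepsilon\eta m$.

Put $\bar E_k=m^{-1}\sum_tE_{t,k}/\|v_t\|^2$ and $\bar\phi=m^{-1}\sum_t\bar\phi_A(v_t)$. Divide (10) by $\|v\|^2$ and average. Using $\eta\le\varepsilon$ and $\rho\le\varepsilon\eta$, we get
$$\bar E_k\le(1-\eta)\bar E_{k-1}+\eta(\bar\phi+7\varepsilon).$$
Since $\bar E_0\le1$ and $(1-\eta)^T\le\varepsilon$, it follows that $\bar E_T\le\bar\phi+8\varepsilon$. ∎

## Appendix D: Proofs of Theorems 1 and 2

Put $\mathcal E=\|z\|^2+\|n\|^2$. We prove (3) with $O(\varepsilon)$ in place of $\varepsilon$. Rescaling $\varepsilon$ by an absolute constant then gives the theorems.

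If $z=0$ and $n_0=0$, the output is exact. Otherwise $y_0\ne0$ almost surely. Note that
$$\mathbb E\|y_0\|^2\le\mathcal E,\qquad\sqrt\mu\le\varepsilon\|y_0\|/\sqrt S.\tag{11}$$

*From sampled blocks to all blocks.* Fix an $R$-admissible $A$. Since $\mathcal L_t\subset\mathcal L$, we have $\ell_{\mathcal L}\le\ell_{\mathcal L_t}$.

Sampler $t$ is independent of $y_0$ and the earlier samplers. Conditionally on these, Lemma 1 applies to both $\ell_{\mathcal L_t}$ and $\phi_A$. Averaging over $t$ and using Proposition 1 gives
$$\mathbb E\sum_j\ell_{\mathcal L}(w_j)\le\mathbb E\sum_j\phi_A(w_j)+20\varepsilon\mathcal E.\tag{12}$$

*Back-projection.* Write $z=\|z\|\bar z$ with $\|\bar z\|=1$, and let $\gamma=\Phi_0\bar z$. The restriction of $\Phi_0$ to $\bar z^\perp$ is independent of $\gamma$. Given $\gamma$, the component of $q$ in $\bar z^\perp$ is therefore Gaussian with covariance $\sigma^2I$ on that subspace. Adjoining one independent Gaussian coordinate, we may write
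$$q=z+\sigma g+\zeta\bar z,\qquad\zeta=\|z\|(\|\gamma\|^2-1)+\langle\gamma,n_0\rangle-\sigma\langle g,\bar z\rangle.$$
Here $g$ is standard Gaussian in $\mathbb R^N$ and independent of $(y_0,\mathcal L)$. The three terms of $\zeta$ are centered and uncorrelated, so $\mathbb E\zeta^2\le3\mathcal E/M_0\le3\varepsilon^2\mathcal E$.

*Denoising.* Let $z'$ be the output obtained when $q$ is replaced by $z+\sigma g$. Put $\lambda=\sqrt\nu/2=\kappa\sigma$. Given $(y_0,\mathcal L)$, Lemma 2 shows that all blocks satisfy $\|\sigma g_j\|_{\mathcal L}\le\lambda$, except with probability $\varepsilon^2/N^2$.

For any $p\in V$, optimality in Step 7 gives
$$\langle w_j+\sigma g_j-z_j',\,p-z_j'\rangle\le\lambda\|p\|_{\mathcal L}^*-\lambda\|z_j'\|_{\mathcal L}^*.$$
On the good event, this implies $\langle w_j-z_j',p-z_j'\rangle\le2\lambda\|p\|_{\mathcal L}^*$. Twice the left side is at least $\|w_j-z_j'\|^2-\|w_j-p\|^2$. Minimizing over $p$ yields
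$$\|z_j'-w_j\|^2\le\ell_{\mathcal L}(w_j).$$
The remainder samples contribute at most $F\,\mathbb E\sigma^2\le\varepsilon^2\mathcal E$ in expectation.

For fixed $\nu$ and $\mathcal L$, the map from $q$ to the output is a proximal map. It is 1-Lipschitz and fixes zero. Hence $\|z'-z\|^2\le8\|z\|^2+2\sigma^2\|g\|^2$ always. By Cauchy–Schwarz and $\mathbb E\|g\|^4\le3N^2$, the bad event contributes $O(\varepsilon\mathcal E)$.

The Lipschitz property also gives $\|z^\sharp-z'\|\le|\zeta|$, so
$$\|z^\sharp-z\|^2\le(1+\varepsilon)\|z'-z\|^2+(1+1/\varepsilon)\zeta^2.$$
Combining these estimates with (12) and $\sum_j\ell_{\mathcal L}(w_j)\le\|z\|^2$, we obtain
$$\mathbb E\|z^\sharp-z\|^2\le\mathbb E\sum_j\phi_A(w_j)+O(\varepsilon\mathcal E).\tag{13}$$

*Theorem 1.* Take $A$ as in Section III. Use the candidate $(x^{(j)},0)$ in $\phi_A(w_j)$. By (4) and $\eta R=\varepsilon$,
$$\sum_j\phi_A(w_j)\le\|z-x*h\|^2+4\sqrt\mu\|x\|_1+16\varepsilon\|x\|^2.\tag{14}$$
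By (11), the expectation of the middle term is at most $2\varepsilon(\mathcal E+\|x\|_1^2/S)$. Together with (13), this proves Theorem 1.

*Theorem 2.* View $h$ as a vector in $\mathbb R^d$ and split it as $h=h_{\rm lo}+h_{\rm hi}$. Here $h_{\rm hi}$ retains exactly the frequencies with $d|\hat h(\omega)|^2>R$. Both parts are real.

The matrix $A$ of cyclic shifts of $h_{\rm lo}$ is $R$-admissible. Since $\|h\|=1$, we also have $\|\hat h_{\rm hi}\|_1\le\sqrt{d/R}$.

Let $u_j$ be the length-$d$ circular convolution of $x^{(j)}$ with $h_{\rm hi}$. Then block $j$ of $x*h$ equals $P(Ax^{(j)}+u_j)$. For this design $\rho=\varepsilon^2R/F$, so
$$\sqrt\nu\,\|\hat u_j\|_1\le\sqrt{\mu\rho d/R}\;\|x^{(j)}\|_1=\varepsilon\sqrt{2\mu}\,\|x^{(j)}\|_1\le\sqrt\mu\,\|x^{(j)}\|_1.$$
Using the candidate $(x^{(j)},u_j)$ in $\phi_A(w_j)$ therefore gives (14) with $8$ in place of $4$. Equations (11) and (13) complete the proof. ∎
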